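\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\tod}{\overset{\mathcal L}{\longrightarrow}}
\newcommand{\toP}{\overset{\mathcal P}{\longrightarrow}}
\newcommand{\heta}{\widehat{\boldsymbol\eta}_\beta}

\begin{document}

\title{\textbf{An Elementary Proof of the Chi-Square Limit for the Two Sample Density Power Divergence Test}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The two sample $t$-test can be overturned by a single outlier. Basu, Mandal, Martin and Pardo proposed a robust alternative based on the density power divergence, and their main theorem states that its statistic is asymptotically $\chi^2(1)$ under the null hypothesis. We give a short proof of this theorem from first principles. It rests on one Gaussian integral and one integration by parts, and the only limit theorem it needs beyond the law of large numbers is the univariate central limit theorem. It uses no general theory of M-estimation, no information matrices, no rate of convergence for the scale estimator and no theory of quadratic forms. The proof includes the existence and consistency of the global minimizer, which the original argument takes for granted. It covers all nonnegative tuning parameters and needs no condition on the ratio of the sample sizes.
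\end{abstract}

\noindent\underline{\textbf{keywords and phrases}}: Density Power Divergence, Two Sample Problem, Profile Criterion, Robust Testing.

\section{Introduction: Motivation and Background}

Comparing two treatments through their mean responses is a routine task in medicine and industry. The usual tool, the pooled $t$-test, is built from sample means and variances and inherits their sensitivity to outliers. \citet{BMMP15} therefore proposed to fit the two normal populations by the minimum density power divergence (DPD) method of \citet{BHHJ98}, and to reject equality of the means when the fitted densities are far apart.

Let $X_1,\dots,X_{n_1}$ and $Y_1,\dots,Y_{n_2}$ be independent random samples from $\mathcal N(\mu_{10},\sigma_0^2)$ and $\mathcal N(\mu_{20},\sigma_0^2)$, with all three parameters unknown. The hypothesis of interest is
\begin{equation}\label{H0}
H_0:\ \mu_{10}=\mu_{20}.
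\end{equation}
The test has two tuning parameters, $\beta$ for the fit and $\gamma$ for the comparison of the fitted densities. Its critical values come from Theorem 3 of \citet{BMMP15}, which gives a $\chi^2(1)$ limit under $H_0$ when $n_1/(n_1+n_2)$ converges in $(0,1)$. Our aim is to prove that theorem as simply as possible.

The large sample theory of minimum DPD estimators is developed in \citet{BHHJ98}, \citet{JS06} and \citet{GB13}, and related tests are studied in \citet{BMMP13}, \citet{BGMP18} and \citet{GMBP18}. These works treat general models by local expansions in all the parameters. For the normal model three observations allow a shorter route.
\begin{enumerate}
\item Once the means are maximized out, the random part of the criterion is a \emph{monotone} function of the scale. Consistency becomes a problem in one variable.
\item The expected location score is \emph{exactly} the location error times an explicit factor, at every value of the scale. We can divide by this factor, and so need no rate for the scale estimator.
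\item The test statistic is \emph{exactly} a squared studentized difference times a factor that tends to one.
\end{enumerate}
The sampling errors in the first two steps are controlled by a single inequality. It comes from integrating by parts against the empirical distribution function, a classical device for M-estimators; see \citet{BS80}.

\bigskip
\noindent\textbf{Example 1 (A criterion with no maximum)}: This example shows why the first step cannot be skipped. Put $n=n_1+n_2$. For $\beta>0$ the estimator maximizes
\begin{equation}\label{raw}
\sigma^{-\beta}\Bigg\{\frac1n\sum_{j=1}^{n_1}e^{-\beta(X_j-\mu_1)^2/(2\sigma^2)}+\frac1n\sum_{j=1}^{n_2}e^{-\beta(Y_j-\mu_2)^2/(2\sigma^2)}-c\Bigg\},
\qquad c=\frac{\beta}{(1+\beta)^{3/2}} .
\end{equation}
At $\mu_1=X_1$, $\mu_2=Y_1$ this is at least $\sigma^{-\beta}(2/n-c)$, which is unbounded as $\sigma\to0$ if $n<2/c$. For $\beta=0.05$ there is thus no maximizer when $n\le43$. Degeneracy of such criteria at small scales is discussed by \citet{FE06} and \citet{KMB19}. A complete proof has to exclude it in large samples.

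\bigskip
Section \ref{sec:est} treats the estimator and Section \ref{sec:test} the test statistic. Section \ref{sec:comp} compares the argument with the existing ones, and Section \ref{sec:concl} concludes. The proofs of the lemma and the theorems are in the Appendix. The main result, Theorem \ref{th:main}, depends only on Lemma \ref{lem} and Theorem \ref{th:loc}.

\section{The Minimum DPD Estimator: Asymptotic Distribution}\label{sec:est}

The DPD between densities $g$ and $f$ is
\[
d_\beta(g,f)=\int\Big\{f^{1+\beta}-\Big(1+\frac1\beta\Big)f^\beta g+\frac1\beta g^{1+\beta}\Big\}dx\quad(\beta>0),
\qquad d_0(g,f)=\int g\log\frac gf\,dx .
\]
Write $f_{\mu,\sigma}$ for the $\mathcal N(\mu,\sigma^2)$ density and $\boldsymbol\eta_0=(\mu_{10},\mu_{20},\sigma_0)^T$. For $\beta>0$ the minimum DPD estimator (MDPDE) $\heta=(\widehat\mu_{1\beta},\widehat\mu_{2\beta},\widehat\sigma_\beta)^T$ minimizes
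\[
\int f_{0,\sigma}^{1+\beta}dx-\Big(1+\frac1\beta\Big)\frac1n\Bigg\{\sum_{j=1}^{n_1}f_{\mu_1,\sigma}^\beta(X_j)+\sum_{j=1}^{n_2}f_{\mu_2,\sigma}^\beta(Y_j)\Bigg\}
\]
over $\mathbb R^2\times(0,\infty)$. Since $\int f_{0,\sigma}^{1+\beta}dx=(\sqrt{2\pi}\sigma)^{-\beta}(1+\beta)^{-1/2}$, this function is a negative constant times (\ref{raw}). For $\beta=0$ the MDPDE is the maximum likelihood estimator. Any measurable choice among minimizers is allowed, and the estimator is defined arbitrarily when there is none. All limits are taken as $n_1,n_2\to\infty$, and we put
\[
w_i=\frac{n_i}n,\qquad m=\frac{n_1n_2}{n},\qquad v=\frac{(1+\beta)^3}{(1+2\beta)^{3/2}} .
\]

We work with the standard normal variables $Z_{1j}=(X_j-\mu_{10})/\sigma_0$ and $Z_{2j}=(Y_j-\mu_{20})/\sigma_0$, and with the standardized estimators
\[
u_i=\frac{\widehat\mu_{i\beta}-\mu_{i0}}{\sigma_0}\quad(i=1,2),\qquad s=\frac{\widehat\sigma_\beta}{\sigma_0}.
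\]
For a function $g$ write
\[
P_ig=\frac1{n_i}\sum_{j=1}^{n_i}g(Z_{ij}),\qquad Pg=\int g\,d\Phi,\qquad g_{\mu,\sigma}(z)=g\Big(\frac{z-\mu}\sigma\Big),
\]
where $\Phi$ is the standard normal distribution function. Let $k(z)=e^{-\beta z^2/2}$ and $\psi(z)=zk(z)$. A change of variables in (\ref{raw}) shows that, for $\beta>0$, $(u_1,u_2,s)$ maximizes
\begin{equation}\label{M}
M(\mu_1,\mu_2,\sigma)=\sigma^{-\beta}\big\{w_1P_1k_{\mu_1,\sigma}+w_2P_2k_{\mu_2,\sigma}-c\big\}.
\end{equation}
As $\partial k_{\mu,\sigma}/\partial\mu=(\beta/\sigma)\psi_{\mu,\sigma}$, a maximizer solves the location equations
\begin{equation}\label{loceq}
P_i\psi_{u_i,s}=0,\qquad i=1,2.
\end{equation}
These also hold for $\beta=0$. The Gaussian integral that we need, obtained by completing the square, is
\begin{equation}\label{gauss}
Pk_{\mu,\sigma}=r(\sigma)\exp\Big\{-\frac{\beta\mu^2}{2(\sigma^2+\beta)}\Big\},\qquad r(\sigma)=\frac{\sigma}{\sqrt{\sigma^2+\beta}} .
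\end{equation}

Let $F_i$ be the empirical distribution function of $Z_{i1},\dots,Z_{in_i}$, and let $D_i=\int|F_i-\Phi|\,dz$. The following facts are standard; for the bound on $D_i$ see, for example, \citet{BGM99}. We include their proof.

\begin{lemma}\label{lem}
We have $D_i=O_p(n_i^{-1/2})$. For every sample, and every continuously differentiable $g$ with $g'$ bounded and integrable,
\begin{equation}\label{ibp}
|(P_i-P)g|\le D_i\,\|g'\|_\infty .
\end{equation}
If moreover $g'$ vanishes at infinity, then for any random $(u,s)\toP(0,1)$,
\begin{equation}\label{plug}
(P_i-P)g_{u,s}=(P_i-P)g+o_p(n_i^{-1/2}).
\end{equation}
\end{lemma}

\begin{proof}
Given in the Appendix.
\end{proof}

\begin{theorem}\label{th:loc}
Let $\beta\ge0$.
\begin{enumerate}
\item[(i)] With probability tending to one the MDPDE exists, and $(u_1,u_2,s)\toP(0,0,1)$.
\item[(ii)] For $i=1,2$,
\begin{equation}\label{lin}
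\sqrt{n_i}\,u_i=U_i+o_p(1),\qquad U_i=(1+\beta)^{3/2}\sqrt{n_i}\,P_i\psi .
\end{equation}
The variables $U_1,U_2$ are independent, and $U_i\tod\mathcal N(0,v)$.
\end{enumerate}
Part (ii) holds also for any other consistent estimator that solves (\ref{loceq}) with probability tending to one.
\end{theorem}

\begin{proof}
Given in the Appendix.
\end{proof}

The last sentence covers the convention in which the MDPDE means a consistent root of the estimating equations. All the results below hold under either convention. Notice that $u_1$ and $u_2$ both depend on the pooled scale $s$, so each involves both samples. Their asymptotic independence is a conclusion of (\ref{lin}).

The null distribution of the test needs nothing more. For completeness we also recover the joint limit, which is Theorem 1 of \citet{BMMP15}.

\begin{theorem}\label{th:joint}
Let $\beta\ge0$ and $w_1\to w\in(0,1)$. Then $\sqrt m\,(\heta-\boldsymbol\eta_0)\tod\mathcal N(\mathbf 0,\boldsymbol\Sigma)$, where
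\[
\boldsymbol\Sigma=\sigma_0^2\,\mathrm{diag}\big((1-w)v,\ wv,\ w(1-w)\tau\big),\qquad
\tau=\frac{(1+\beta)^5}{(\beta^2+2)^2}\Big\{\frac{4\beta^2+2}{(1+2\beta)^{5/2}}-\frac{\beta^2}{(1+\beta)^3}\Big\}.
\]
\end{theorem}

\begin{proof}
Given in the Appendix.
\end{proof}

\section{The Asymptotic Distribution of the DPD Test Statistic}\label{sec:test}

For $\gamma\ge0$ the statistic of \citet{BMMP15} is
\[
S_\gamma=\frac{2m\,d_\gamma(f_{\widehat\mu_{1\beta},\widehat\sigma_\beta},f_{\widehat\mu_{2\beta},\widehat\sigma_\beta})}{\lambda_{\beta,\gamma}(\widehat\sigma_\beta)},
\qquad
\lambda_{\beta,\gamma}(\sigma)=\frac{v}{(\sqrt{2\pi}\sigma)^\gamma\sqrt{1+\gamma}} .
\]
Put
\[
\Delta=\frac{\widehat\mu_{1\beta}-\widehat\mu_{2\beta}}{\widehat\sigma_\beta},\qquad \xi=\frac{\gamma\Delta^2}{2(1+\gamma)},\qquad C=\frac{1}{(\sqrt{2\pi}\,\widehat\sigma_\beta)^{\gamma}\sqrt{1+\gamma}},
\]
and call the two fitted densities $f_1$ and $f_2$. For $\gamma>0$, formula (\ref{gauss}) with $\gamma$ in place of $\beta$ gives $\int f_1^{1+\gamma}=\int f_2^{1+\gamma}=C$ and $\int f_2^\gamma f_1=Ce^{-\xi}$. Hence $d_\gamma(f_1,f_2)=C(1+1/\gamma)(1-e^{-\xi})$. Since $\lambda_{\beta,\gamma}(\widehat\sigma_\beta)=Cv$, we obtain the identity
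\begin{equation}\label{ident}
S_\gamma=\frac{m\Delta^2}{v}\,q(\xi),\qquad q(x)=\frac{1-e^{-x}}x,\quad q(0)=1 .
\end{equation}
It holds for $\gamma=0$ too, because $d_0(f_1,f_2)=\Delta^2/2$. The function $q$ is positive and continuous on $[0,\infty)$.

\begin{theorem}\label{th:main}
Let $\beta\ge0$ and $\gamma\ge0$. Under $H_0$,
\[
S_\gamma\tod\chi^2(1)\qquad\text{as } n_1,n_2\to\infty ,
\]
with no condition on $n_1/n_2$.
\end{theorem}

\begin{proof}
Given in the Appendix.
\end{proof}

This contains Theorem 3 and Corollary 1 of \citet{BMMP15}. The behavior under alternatives follows as well. Write $\Delta_0=(\mu_{10}-\mu_{20})/\sigma_0$.

\begin{corollary}
If the parameters vary with the sample sizes so that $\sqrt m\,\Delta_0\to\delta\in\mathbb R$, then $S_\gamma$ converges in law to a noncentral $\chi^2(1)$ variable with noncentrality $\delta^2/v$. If $\Delta_0\neq0$ is fixed, then $S_\gamma\toP\infty$, so the test is consistent.
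\end{corollary}

\begin{proof}
The proof of Theorem \ref{th:loc} involves only the standardized data, so it allows varying parameters. We have $\Delta=(\Delta_0+u_1-u_2)/s$. In the first case (\ref{diff}) of the Appendix gives $\sqrt m\,\Delta\tod\mathcal N(\delta,v)$, and $\xi\toP0$. In the second case $\Delta\toP\Delta_0$. Both claims now follow from (\ref{ident}).
\end{proof}

Finally, the delta method applied to Theorem \ref{th:joint} and the smooth function $\boldsymbol\eta\mapsto d_\gamma(f_{\mu_1,\sigma},f_{\mu_2,\sigma})$ gives the normal limit under fixed alternatives, which is Theorem 2 of \citet{BMMP15}.

\section{Comparison with Other Proofs}\label{sec:comp}

The original proof starts from a one sample linearization of the estimator, with its $2\times2$ Hessian and covariance matrices; the consistency behind this linearization is not proved there. It then expands the pooled scale equation and assembles a $3\times3$ covariance matrix. Last, it expands the divergence to second order and identifies the limit from the eigenvalues of a quadratic form, using \citet{DG85}.

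The shortest alternative known to us treats the two samples as a regression on a group indicator. One then quotes the asymptotic normality theorem of \citet{GB13} and the Wald-type limit of \citet{BGMP18}, and finishes with (\ref{ident}). The quoted normality theorem contains the whole difficulty. Its regularity conditions, which include bounds on third derivatives, must still be checked, and it concerns a suitably chosen root of the estimating equations. \citet{JS06} do treat the minimizer, for a single sample. They assume a compact parameter space and rely on Theorems 5.14 and 5.23 of \citet{vdV98}, the second of which uses empirical process theory.

Our proof of Theorem \ref{th:main} quotes none of these results. It takes first derivatives only, and the only asymptotic variance it computes is $v$. Monotonicity in the scale removes the need to assume compactness, and inequality (\ref{ibp}) replaces both the uniform law of large numbers and the estimates of Taylor remainders.

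The general ideas are not ours. Besides the integration by parts credited above, comparing the criterion at the estimate and at the true value goes back to \citet{Wald49}. It is also well known that estimating the scale does not affect a location M-estimator to first order under symmetry \citep[Chapter 6]{Huber81}. What we add is the way the three observations of Section 1 combine with (\ref{ibp}) to give a short and complete argument.

\section{Concluding Remarks}\label{sec:concl}

The chi-square limit of the two sample DPD test can be proved in full, including existence and consistency of the estimator, with calculus and the classical limit theorems. The proof also shows why $\gamma$ plays no role asymptotically under $H_0$: it enters only through the factor $q(\xi)$, which tends to one. The argument is specific to the normal model through (\ref{gauss}), and does not replace the general theory for other families.

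\begin{thebibliography}{99}

\bibitem[Basu et~al.(1998)]{BHHJ98}
Basu, A., Harris, I.~R., Hjort, N.~L. and Jones, M.~C. (1998). Robust and efficient estimation by minimising a density power divergence. \emph{Biometrika} 85, 549--559.

\bibitem[Basu et~al.(2013)]{BMMP13}
Basu, A., Mandal, A., Martin, N. and Pardo, L. (2013). Testing statistical hypotheses based on the density power divergence. \emph{Ann. Inst. Statist. Math.} 65, 319--348.

\bibitem[Basu et~al.(2015)]{BMMP15}
Basu, A., Mandal, A., Martin, N. and Pardo, L. (2015). Robust tests for the equality of two normal means based on the density power divergence. \emph{Metrika} 78, 611--634. arXiv:1403.1395.

\bibitem[Basu et~al.(2018)]{BGMP18}
Basu, A., Ghosh, A., Martin, N. and Pardo, L. (2018). Robust Wald-type tests for non-homogeneous observations based on minimum density power divergence estimator. \emph{Metrika} 81. arXiv:1707.02333.

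\bibitem[Boos and Serfling(1980)]{BS80}
Boos, D.~D. and Serfling, R.~J. (1980). A note on differentials and the CLT and LIL for statistical functions, with application to M-estimates. \emph{Ann. Statist.} 8, 618--624.

\bibitem[del Barrio et~al.(1999)]{BGM99}
del Barrio, E., Gin\'e, E. and Matr\'an, C. (1999). Central limit theorems for the Wasserstein distance between the empirical and the true distributions. \emph{Ann. Probab.} 27, 1009--1071.

\bibitem[Dik and de~Gunst(1985)]{DG85}
Dik, J.~J. and de Gunst, M.~C.~M. (1985). The distribution of general quadratic forms in normal variables. \emph{Statist. Neerlandica} 39, 14--26.

\bibitem[Fujisawa and Eguchi(2006)]{FE06}
Fujisawa, H. and Eguchi, S. (2006). Robust estimation in the normal mixture model. \emph{J. Statist. Plann. Inference} 136, 3989--4011.

\bibitem[Ghosh and Basu(2013)]{GB13}
Ghosh, A. and Basu, A. (2013). Robust estimation for independent non-homogeneous observations using density power divergence with applications to linear regression. \emph{Electron. J. Stat.} 7, 2420--2456.

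\bibitem[Ghosh et~al.(2018)]{GMBP18}
Ghosh, A., Martin, N., Basu, A. and Pardo, L. (2018). A new class of robust two-sample Wald-type tests. \emph{Int. J. Biostat.} 14. arXiv:1702.04552.

\bibitem[Huber(1981)]{Huber81}
Huber, P.~J. (1981). \emph{Robust Statistics}. Wiley, New York.

\bibitem[Ju\'arez and Schucany(2006)]{JS06}
Ju\'arez, S.~F. and Schucany, W.~R. (2006). A note on the asymptotic distribution of the minimum density power divergence estimator. \emph{IMS Lecture Notes Monogr. Ser.} 49, 334--339.

\bibitem[Kuchibhotla et~al.(2019)]{KMB19}
Kuchibhotla, A.~K., Mukherjee, S. and Basu, A. (2019). Statistical inference based on bridge divergences. \emph{Ann. Inst. Statist. Math.} 71. arXiv:1706.05745.

\bibitem[van~der Vaart(1998)]{vdV98}
van der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem[Wald(1949)]{Wald49}
Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. \emph{Ann. Math. Statist.} 20, 595--601.

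\end{thebibliography}

\section*{Appendix}

\noindent\textbf{Proof of Lemma \ref{lem}:}
Since $F_i(z)$ has mean $\Phi(z)$ and variance $\Phi(z)\{1-\Phi(z)\}/n_i$,
\[
ED_i\le n_i^{-1/2}\int\sqrt{\Phi(1-\Phi)}\,dz .
\]
The integral is finite, so $D_i=O_p(n_i^{-1/2})$ by Markov's inequality. Averaging the identity $g(x)=g(\infty)-\int g'(z)\mathbf 1\{x\le z\}\,dz$ under $P_i$ and under $P$ gives
\[
(P_i-P)g=-\int g'(F_i-\Phi)\,dz,
\]
which implies (\ref{ibp}). If $g'$ is continuous and vanishes at infinity, then $\sigma^{-1}g'((z-\mu)/\sigma)\to g'(z)$ uniformly in $z$ as $(\mu,\sigma)\to(0,1)$. Applying (\ref{ibp}) to $g_{u,s}-g$ therefore gives (\ref{plug}).\hfill$\blacksquare$

\bigskip
\noindent\textbf{Proof of Theorem \ref{th:loc}:}
For $\beta=0$ we have $u_i=n_i^{-1}\sum_jZ_{ij}$ and $s^2=n^{-1}\sum_{i,j}(Z_{ij}-u_i)^2$. The claims then follow from the law of large numbers and the central limit theorem. Let $\beta>0$.

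\smallskip
(i) Put $\varepsilon=\|k'\|_\infty\max(D_1,D_2)$, so that $\varepsilon\toP0$. By (\ref{ibp}),
\begin{equation}\label{unif}
|P_ik_{\mu,\sigma}-Pk_{\mu,\sigma}|\le\varepsilon/\sigma\qquad\text{for all }\mu\in\mathbb R,\ \sigma>0 .
\end{equation}
Define
\[
A(\sigma)=\sum_{i=1}^2w_i\max_\mu P_ik_{\mu,\sigma},\qquad
\widehat R(\sigma)=\sigma^{-\beta}\{A(\sigma)-c\},\qquad
R(\sigma)=\sigma^{-\beta}\{r(\sigma)-c\}.
\]
The $i$th maximum is attained between the extremes of the $i$th sample, and $\widehat R(\sigma)$ is the maximum of (\ref{M}) over the two means. The function $A$ is nondecreasing, because $k_{\mu,\sigma}(z)$ is nondecreasing in $\sigma$. By (\ref{gauss}) and (\ref{unif}), $|A(\sigma)-r(\sigma)|\le\varepsilon/\sigma$.

Using $\sigma r'(\sigma)=\beta r(\sigma)/(\sigma^2+\beta)$ we find
\begin{equation}\label{G}
R'(\sigma)=\beta\sigma^{-\beta-1}\{c-G(\sigma)\},\qquad G(\sigma)=r(\sigma)\Big(1-\frac1{\sigma^2+\beta}\Big).
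\end{equation}
Both factors of $G$ are strictly increasing, the first is positive, and $G(1)=c>0$. So $G<c$ on $(0,1)$ and $G>c$ on $(1,\infty)$. Thus $R$ increases strictly up to $\sigma=1$ and decreases strictly afterwards.

Since $r(0+)=0<c<r(1)$, we can fix $a\in(0,1)$ with $r(a)<c$. With probability tending to one, $A(a)<c<A(1)$. On this event $\widehat R(1)>0$, while $\widehat R<0$ on $(0,a]$ by the monotonicity of $A$. Also $\widehat R(\sigma)\le\sigma^{-\beta}\to0$ as $\sigma\to\infty$. Hence the supremum of the continuous function $M$ equals its supremum over a compact set and is attained, and every maximizer has $s>a$.

On $[a,\infty)$ we have $|\widehat R-R|\le\varepsilon a^{-1-\beta}$. Therefore $\widehat R(s)\ge\widehat R(1)$ implies
\[
R(s)\ge R(1)-2\varepsilon a^{-1-\beta},
\]
and the shape of $R$ forces $s\toP1$. Finally $u_i$ maximizes $\mu\mapsto P_ik_{\mu,s}$, so $P_ik_{u_i,s}\ge P_ik_{0,s}$. By (\ref{gauss}) and (\ref{unif}),
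\[
r(s)\Big[1-\exp\Big\{-\frac{\beta u_i^2}{2(s^2+\beta)}\Big\}\Big]\le\frac{2\varepsilon}a ,
\]
and so $u_i\toP0$.

\smallskip
(ii) Differentiating (\ref{gauss}) in $\mu$ gives the exact formula
\[
P\psi_{\mu,\sigma}=-\mu\,b(\mu,\sigma),\qquad b(\mu,\sigma)=\frac{\sigma\,Pk_{\mu,\sigma}}{\sigma^2+\beta},
\]
where $b$ is continuous and $b(0,1)=(1+\beta)^{-3/2}$. By (\ref{loceq}), (\ref{plug}) and $P\psi=0$, with probability tending to one,
\[
u_i\,b(u_i,s)=(P_i-P)\psi_{u_i,s}=P_i\psi+o_p(n_i^{-1/2}).
\]
As $P\psi^2=\int z^2e^{-\beta z^2}d\Phi=(1+2\beta)^{-3/2}$, the central limit theorem gives $U_i\tod\mathcal N(0,v)$. Dividing by $b(u_i,s)\toP(1+\beta)^{-3/2}$ yields (\ref{lin}). The $U_i$ are independent because they are computed from different samples. This part used only consistency and (\ref{loceq}).\hfill$\blacksquare$

\bigskip
\noindent\textbf{Proof of Theorem \ref{th:main}:}
By (\ref{lin}),
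\begin{equation}\label{diff}
\sqrt m\,(u_1-u_2)=\sqrt{w_2}\,U_1-\sqrt{w_1}\,U_2+o_p(1)\tod\mathcal N(0,v).
\end{equation}
Indeed, every subsequence has a further subsequence along which $w_1$ converges in $[0,1]$. Along it the limit is $\mathcal N(0,v)$, because $U_1,U_2$ are independent and $w_1+w_2=1$. Under $H_0$ we have $\Delta=(u_1-u_2)/s$ with $s\toP1$. Hence $m\Delta^2/v\tod\chi^2(1)$ and $q(\xi)\toP1$. The theorem follows from (\ref{ident}) and Slutsky's theorem.\hfill$\blacksquare$

\bigskip
The proof of the main result is now complete. It remains to prove the supplementary Theorem \ref{th:joint}.

\bigskip
\noindent\textbf{Proof of Theorem \ref{th:joint}:}
Let $\rho(z)=(1-z^2)k(z)$, and first let $\beta>0$. Since $\partial(\sigma^{-\beta}k_{\mu,\sigma})/\partial\sigma=-\beta\sigma^{-\beta-1}\rho_{\mu,\sigma}$, the scale equation is
\[
\sum_iw_iP_i\rho_{u_i,s}=c .
\]
The same derivative, compared with (\ref{G}), shows that $P\rho_{0,\sigma}=G(\sigma)$; in particular $P\rho=c$. The function $P\rho_{\mu,\sigma}$ is smooth and even in $\mu$, so $P\rho_{u_i,s}=G(s)+O_p(n_i^{-1})$ by Theorem \ref{th:loc}. With (\ref{plug}) the scale equation becomes
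\[
G(s)-G(1)=-\sum_iw_i(P_i-P)\rho+o_p(n^{-1/2}).
\]
The left side is $(s-1)\{G'(1)+o_p(1)\}$, where $G'(1)=(\beta^2+2)(1+\beta)^{-5/2}$. Therefore
\[
\sqrt n\,(s-1)=\sqrt{w_1}\,V_1+\sqrt{w_2}\,V_2+o_p(1),\qquad V_i=-\frac{\sqrt{n_i}\,(P_i-P)\rho}{G'(1)} .
\]
For $\beta=0$ the same expansion, with $G'(1)=2$, follows directly from the formula for $s^2$.

Now $P\rho^2=(4\beta^2+2)(1+2\beta)^{-5/2}$, so $V_i$ has variance $(P\rho^2-c^2)/G'(1)^2=\tau$. As $\psi$ is odd and $\rho$ is even, $U_i$ and $V_i$ are uncorrelated. By the bivariate central limit theorem in each sample, $(U_1,V_1,U_2,V_2)$ converges in law to a vector of independent centered normal variables with variances $v,\tau,v,\tau$. The result follows since $m=w_2n_1=w_1n_2=w_1w_2n$.\hfill$\blacksquare$

\end{document}
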